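# Sequential Information Design: Which Regret Frontiers Can a Game Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a *sender* who repeatedly persuades a farsighted *receiver* in a sequential decision making problem. Random events have unknown probabilities and are observed only along the path of play. In the worst case over games, sender's regret $T^\alpha$ is known to force receiver's regret $T^{1-\alpha/2}$. However, the sender knows the tree and the payoffs, so the relevant trade-off is that of their own game. We ask which trade-offs a single finite game can have, and we answer completely for exponents of at least $1/2$. A subset of $[1/2,1]^2$ is the set of achievable exponent pairs of some game if and only if it is upward closed, it contains the worst-case region $\alpha+2\beta\ge 2$, and it is a finite union of rational polygons. For rational payoffs, the set can be computed from the game. In particular, frontiers can be non-convex, they can be staircases with arbitrarily many steps, and the minimax value of the larger of the two regrets can be $\tilde\Theta(T^q)$ for every rational $q\in(1/2,2/3]$. This contrasts with finite partial monitoring, where no rate lies strictly between $\sqrt T$ and $T^{2/3}$.

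## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), an informed *sender* chooses what to reveal to a *receiver* whose actions affect both of them. Bernasconi, Castiglioni, Marchesi, Gatti, and Trovò (2022) introduced a version in which the receiver faces a *sequential decision making* (SDM) problem and the sender has to learn the prior. With bandit feedback, using a signaling scheme need not reveal whether it is persuasive, since this depends on parts of the tree that only a disobedient receiver would visit. The cost of this ignorance falls on the sender, who explores, or on the receiver, who follows bad advice.

Bernasconi et al. quantify this conflict by a frontier. In a suitable game, sender's regret $T^\alpha$ forces receiver's regret $T^{1-\alpha/2}$, and their algorithm matches this bound for $\alpha\in[1/2,2/3]$. At the other extreme, in classical one-shot persuasion the sender sees the only random event at every round, and both regrets are $\tilde O(\sqrt T)$.

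We ask what lies between these two cases. *Fix a tree and its payoffs, and leave the prior unknown. Which curves can be the frontier of such a game?*

**Original contributions.** We classify the frontiers for exponents in $[1/2,1]$ (Theorem 1). First, we give a criterion that determines the achievable exponents of any game. The difficulty is that the sender's regret is a signed sum. A sender may explore on credit and recover the loss later with slightly unpersuasive schemes, and how much can be recovered depends on what is eventually learned. We reduce this recursive problem to a finite-dimensional condition, which implies that every frontier is polygonal with rational vertices. Then, we prove the converse, which is our main construction: *every* monotone rational polygonal curve lying weakly below the worst-case frontier occurs, in a game with three information sets. The construction makes no assumption on the prior. Throughout, we study the dependence on $T$ for a fixed game, and we do not claim running times polynomial in the size of the game.

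**Related works.** The closest work is that of Bernasconi et al. (2022), whose model and regret notions we adopt. Zu et al. (2021) study one-shot persuasion with an unknown prior. Gan et al. (2023) obtain $\tilde O(T^{2/3})$ regret for both parties in a more general sequential model. Bacchiocchi et al. (2024) attain the whole line $\alpha+2\beta=2$ in Markov persuasion processes with myopic receivers. The lower bounds in these works concern the hardest game in a class.

Game-by-game classifications are known in partial monitoring. Finite games have minimax regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$, or $\Theta(T)$, up to logarithms (Bartók et al., 2014), and so do linear games with finitely many actions (Kirschner et al., 2023). Lattimore (2022) obtains all exponents in $[1/2,1]$ with infinitely many outcomes, and exponent $4/7$ in a finite game under Rustichini's regret. These results concern a single regret.

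Some of our tools have earlier sources. Comparing losses with information gained is the idea behind the information ratio (Russo and Van Roy, 2014) and the decision-estimation coefficient (Foster et al., 2021, 2023). Stopping a run when its information reaches a threshold is used by Lattimore (2022). Our passage from semialgebraic sets to polygons is an elementary case of logarithmic limit sets (Alessandrini, 2013). Encoding arithmetic in incentive constraints is in the spirit of Datta (2003).

## 2 Preliminaries

### 2.1 Persuasion in sequential decision making problems

A *game* $G$ is a finite tree with chance nodes, decision nodes, and a set $\mathcal Z$ of $d$ terminal nodes, together with payoffs $f,u:\mathcal Z\to[0,1]$ for the sender and the receiver. Decision nodes are partitioned into the receiver's information sets (infosets), with perfect recall. A *prior* assigns an arbitrary distribution to each chance node. It is not part of the game.

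A *signaling scheme* assigns to each decision node a distribution over recommended actions. We use the sequence form (Koller et al., 1996). For $z\in\mathcal Z$, we let $\phi_z$ and $\mu_z$ be the products of the recommendation probabilities and of the chance probabilities on the path to $z$. In these coordinates, schemes and priors form polytopes $\Phi,\mathcal X\subseteq[0,1]^d$. An obedient receiver reaches $z$ with probability $\phi_z\mu_z$, and the expected payoffs are
$$F(\phi,\mu):=\sum_z\phi_z\mu_zf(z),\qquad U(\phi,\mu):=\sum_z\phi_z\mu_zu(z).$$

Recommendations stop after the first disobedience. A *deviation policy* $\rho$ selects an action as a function of the current infoset and the recommendations received. There are finitely many such policies, and obedience is one of them. The play induced by $\phi$ and $\rho$ is itself a scheme $\phi^\rho$, which is linear in $\phi$. We define
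$$v(\phi,\mu):=\max_\rho U(\phi^\rho,\mu)-U(\phi,\mu).$$
The function $v$ is nonnegative, Lipschitz, and convex in each argument. A scheme is *persuasive* if $v(\phi,\mu)=0$. We let $\mathrm{OPT}(\mu)$ be the largest sender's payoff of a persuasive scheme, and we set $r(\phi,\mu):=\mathrm{OPT}(\mu)-F(\phi,\mu)$. By compactness, $\mathrm{OPT}$ is upper semicontinuous.

### 2.2 Learning with bandit feedback

The sender knows $G$ and the horizon $T$, but not the prior $\mu$. At each round $t$, a possibly randomized algorithm commits to $\phi_t$ and observes the terminal node reached by an obedient receiver. The *sender's regret* and the *receiver's regret* are
$$R_T:=\sum_{t=1}^T r(\phi_t,\mu),\qquad V_T:=\sum_{t=1}^T v(\phi_t,\mu).$$
The terms of $R_T$ may be negative. Constants in asymptotic notation may depend on the game, but never on the prior.

## 3 The achievable region of a game

Let $Q:=[1/2,1]^2$ and $\mathcal A_0:=\{(\alpha,\beta)\in Q:\alpha+2\beta\ge2\}$.

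**Definition 1 (Achievable region).** The set $\mathcal A(G)$ consists of the pairs $(\alpha,\beta)\in Q$ with the following property. For every $\epsilon>0$ and all large $T$, some algorithm guarantees, under every prior, that $R_T\le T^{\alpha+\epsilon}$ and $V_T\le T^{\beta+\epsilon}$ with probability at least $1-1/T$.

By definition, $\mathcal A(G)$ is closed. It is also *upward closed*: increasing a coordinate within $Q$ preserves membership. Our main result is the following.

**Theorem 1 (Classification).** *A set $\mathcal P\subseteq Q$ equals $\mathcal A(G)$ for some game $G$ if and only if:*

1. *$\mathcal P$ is upward closed;*
2. *$\mathcal P\supseteq\mathcal A_0$;*
3. *$\mathcal P$ is a finite union of closed convex polygons with rational vertices.*

*Every such set is realized by a game with rational payoffs and at most three infosets. Moreover, $\mathcal A(G)$ is computable from any game with rational payoffs.*

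Necessity is proved in Sections 4 and 5, and sufficiency in Section 6. Omitted proofs are in the appendices. For the games that we construct, the bounds match up to logarithms. Applying Theorems 4 and 5 to $\mathcal P=\{\max(\alpha,\beta)\ge q\}$ gives:

**Corollary 1.** *For every rational $q\in(1/2,2/3]$, there is a game in which:*

- *one algorithm has $R_T=\tilde O(\sqrt T)$ and $V_T=\tilde O(T^q)$ with high probability;*
- *another has $R_T=\tilde O(T^q)$ and $V_T=\tilde O(\sqrt T)$ with high probability;*
- *every algorithm has $\max\{R_T,V_T\}=\Omega(T^q)$ with probability at least $1/4$ under some prior.*

## 4 Learning with probes

We describe the sender's knowledge by a *box* $s=(\nu,n)$, with center $\nu\in\mathcal X$ and precisions $n\in[1,2dT]^d$. Its confidence set and the *information rate* of a scheme are
$$C_s:=\Big\{\mu\in\mathcal X:\ |\sqrt{\mu_z}-\sqrt{\nu_z}|\le n_z^{-1/2}\ \ \forall z\Big\},\qquad \iota_s(\phi):=\sum_z\frac{\phi_z}{n_z}.$$
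A scheme $\phi$ is a *probe* of $s$ if $\iota_s(\phi)\ge1/T$, and its *duration* is $\tau:=1/\iota_s(\phi)$. Using a probe for about $\tau$ rounds doubles some precision, which can happen only logarithmically many times. Formally:

**Lemma 1.** *For large $T$, there is a procedure that maintains a box and, given any probe of the current box, runs it for some rounds and updates the box. It has the following properties, for some $\Gamma=O(\log^2T)$.*

1. *At most $O(\log T)$ probes can be run. If the $j$-th has duration $\tau_j$ and is run for $m_j$ rounds, then $\sum_jm_j/\tau_j\le\Gamma$.*
2. *With probability at least $1-T^{-2}$, all the confidence sets contain the true prior.*

This gives a sufficient condition for achievability. Let $\bar\iota_s(\phi):=\max\{\iota_s(\phi),1/T\}$.

**Lemma 2.** *Let $(\alpha,\beta)\in Q$. Suppose that, uniformly over $T$ and boxes $s$, there is a scheme $\phi$ with*
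$$r(\phi,\mu)\le O(T^\alpha)\,\bar\iota_s(\phi),\qquad v(\phi,\mu)\le O(T^\beta)\,\bar\iota_s(\phi)\qquad\forall\mu\in C_s.\tag{1}$$
*Then some algorithm has $R_T\le O(T^\alpha\log^2T)$ and $V_T\le O(T^\beta\log^2T)$ with probability at least $1-1/T$.*

Condition (1) always holds on $\mathcal A_0$. If a deviation might be profitable, the sender can investigate it by recommending it, and this costs the receiver little.

**Lemma 3.** *Every game satisfies $\mathcal A(G)\supseteq\mathcal A_0$.*

For $\beta\ge2/3$, Lemma 3 is due to Bernasconi et al. (2022), who conjectured the remaining rates.

## 5 On the characterization of achievable exponents

### 5.1 Exploring on credit

Condition (1) makes no use of rounds with negative regret, so an exact criterion needs more. Fix reals $R,V>0$ and $T\ge1$. For a box $s$, let
$$L_s:=\max_{\mu\in C_s}\mathrm{OPT}(\mu)-\frac RT,\qquad W_s:=\max\Big\{\min_{\mu\in C_s}F(\phi,\mu):\ v(\phi,\mu)\le \frac VT\ \ \forall\mu\in C_s\Big\},$$
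with $\max\emptyset=-\infty$. An average payoff of $L_s$ is certainly enough for the sender, while $W_s$ is a payoff that they can already guarantee. We write $I_s:=[L_s,W_s]$, which is empty if $L_s>W_s$.

A probe $\phi$ of $s$ with duration $\tau$ is *safe* if $\tau\,v(\phi,\mu)\le V$ for all $\mu\in C_s$. A nonempty interval $J=[L,W]$ *pays for* the probe at $\mu$ if
$$\tau\big(L-F(\phi,\mu)\big)\le T(W-L).$$
In words, $T$ rounds at payoff $W$ make up for the shortfall of the probe below $L$. Enlarging $J$ preserves this property.

**Definition 2 (Solvency).** An interval $J$ is a *credit line* at $\mu$ if every box $s$ with $\mu\in C_s$ either satisfies $I_s\supseteq J$ or has a safe probe that $J$ pays for at $\mu$. The triple $(R,V,T)$ is *solvent* if every box $s$ with $I_s=\emptyset$ has a single safe probe that, at each $\mu\in C_s$, is paid for by some credit line at $\mu$.

Solvency refers to no algorithm and to no sequence of rounds. Nevertheless, it determines the exponents. Formally:

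**Theorem 2.** *Let $(\alpha,\beta)\in Q$.*

1. *If $(T^\alpha,T^\beta,T)$ is solvent for all large $T$, then $(\alpha,\beta)\in\mathcal A(G)$.*
2. *If $(\alpha_0,\beta_0)\in\mathcal A(G)$ with $\alpha_0<\alpha$ and $\beta_0<\beta$, then $(T^\alpha,T^\beta,T)$ is solvent for all large $T$.*

### 5.2 Every frontier is polygonal

Definition 2 quantifies only over finitely many real variables, so the solvent triples form a semialgebraic set. Passing to exponents gives the remaining necessary condition.

**Theorem 3.** *The set $\mathcal A(G)$ is a finite union of closed convex polygons with rational vertices. For rational payoffs, the polygons are computable.*

## 6 Every polygonal frontier occurs

Let $\mathcal P$ satisfy the conditions of Theorem 1, and let $\mathcal K$ be the closure of $Q\setminus\mathcal P$. If $\mathcal K$ is empty, a one-node game realizes $\mathcal P$. Otherwise, we write $\mathcal K$ as a finite union of rational triangles, each lying on one side of the diagonal. Every $(a,b)\in\mathcal K$ satisfies $a+2b\le2$.

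### 6.1 The idea of the construction

The game contains five main coins, which we name after their unknown biases $y,w,\pi,\eta,g$. Observing $y$ is costly for the sender. There are two candidate optimal schemes, one persuasive when $y\le\frac12+w$ and the other when $y\ge\frac12-w$. Finding a correct one takes about $w^{-2}$ observations. Meanwhile, the sender can use a fallback, which costs either $\pi g$ per round to the sender or $\eta g$ per round to the receiver. The fallback also converts receiver's regret into sender's payoff at rate $\pi/\eta$.

Define the following functions of $(a,b)$, which are affine on each triangle:
$$k_\pi:=\max(a,b)-a,\qquad k_\eta:=\max(a,b)-b,\qquad k_g:=1-\max(a,b),\qquad k_w:=a/2.$$
If $\theta=N^{-k_\theta(a,b)}$ for each $\theta\in\{\pi,\eta,g,w\}$, then
$$w^{-2}=N^a,\qquad \pi g=N^{a-1},\qquad \eta g=N^{b-1}.\tag{2}$$
At horizon $T=N$, the sender must therefore lose about $T^a$ or make the receiver lose about $T^b$.

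The obstacle is that a game cannot prescribe its prior, and other biases could make learning harder than $\mathcal P$ allows. We remove these cases by giving the sender an optimal scheme that does not depend on $y$ whenever the biases are far from the intended form.

Choose a positive integer $K$ such that $Kk_\theta(P)$ is an integer for all $\theta$ and all vertices $P$. For each triangle $\Delta$ and each of its vertices, create a new *group* of $K$ auxiliary coins. A *$\theta$-selection* of $\Delta$ is a set $S$ consisting of $Kk_\theta(P)$ coins from the group of each vertex $P$ of $\Delta$. Let $\Pi_S$ be the product of their biases. A *test* of $\Delta$ is an inequality of the form
$$2\theta\le\Pi_S\qquad\text{or}\qquad2\Pi_S\le\theta,$$
where $\theta\in\{\pi,\eta,g,w\}$ and $S$ is a $\theta$-selection of $\Delta$.

**Lemma 4.** *If no test of $\Delta$ holds, then there are $N\ge1$ and $(a,b)\in\Delta$ such that each $\theta\in\{\pi,\eta,g,w\}$ is within a factor $2$ of $N^{-k_\theta(a,b)}$.*

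### 6.2 The game

**States.** The *basic* states are a state $0$ and one state for each coin, which shares the name of the coin. We write $\theta_j$ for the bias of the coin of state $j$. Each *offer*, as defined next, has one further state, called its *anchor*. Let $M$ be four times the number of basic states.

**Offers.** An offer is a list of constraints on a nonnegative vector $x$ indexed by states. Every offer includes $Mx_0\le\sum_jx_j$.

- The *fallback* offer also has $x_g=x_0$, $\ x_0+gx_g\le x_\pi+x_\eta$, and $\eta x_\eta\le0$.
- Every other offer has $x_\pi=x_\eta=x_g=x_w=x_y=x_0$.
- There are two *risky* offers. One adds $(y-\frac12)x_y\le wx_w$, and the other adds $(\frac12-y)x_y\le wx_w$.
- There is an *escape* offer for each way of choosing one test of every triangle. For each chosen test, with $S=\{j_1,\dots,j_m\}$, write $\xi_0:=x_0$ and $\xi_i:=\theta_{j_i}x_{j_i}$. The offer adds $x_{j_i}=\xi_{i-1}$ for $1\le i\le m$, together with $2\theta x_\theta\le\xi_m$ or $2\xi_m\le\theta x_\theta$, according to the test.

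After splitting equalities, each constraint reads $\sum_jx_j(A_j+B_j\theta_j)\le0$, with constants satisfying $|A_j|+|B_j|\le M$ and $B_j=0$ in states without a coin. We call the left-hand side the *excess* of the constraint.

**The tree.** Chance first draws a state $j$, with unknown probability $p_j$. The receiver observes no chance move and acts in up to three stages, each of which is one infoset.

1. They *enter*, or they *quit* by naming a state $i\ne0$.
2. After entering, they *accept* an offer $o$, *pass*, or *toss*.
3. After tossing, the coin of state $j$ is flipped, with outcome $\chi\in\{0,1\}$ ($\chi=0$ if there is no coin). They then *guess* a state $i$, or *object* to a constraint of an offer.

The receiver's payoff is the negative of the following loss, which is always nonnegative.

| Final action in state $j$ | Receiver's loss |
|---|---|
| quit naming $i$ | $\frac12\mathbf 1\{j=i\}$ |
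| accept $o$ | $\ell(j,o):=3$ if $j$ is the anchor of another offer, and $1$ otherwise |
| pass | $M\,\mathbf 1\{j\ne y\}$ |
| guess $i$ | $M\,\mathbf 1\{j\ne i\}$ |
| object to constraint $(A,B)$ of $o$ | $\ell(j,o)-(A_j+B_j\chi)/M$ |

The sender gets $2$ if an offer is accepted in state $0$, gets $\chi$ if the receiver tosses in state $\pi$, gets $-1$ if the receiver tosses in state $y$, and gets $0$ otherwise. We call this game $G_{\mathcal P}$. Rescaling its payoffs to $[0,1]$ changes regrets only by constant factors, so we work with the unscaled ones.

Objections make each offer persuasive only when its constraints hold. Quitting limits how often offers can be recommended. As a result, the sender has enough probability left in each state to observe every coin other than $y$ for free.

### 6.3 The frontier of the game

**Theorem 4.** *For every $(\alpha,\beta)\in\mathcal P$, some algorithm for $G_{\mathcal P}$ has, under every prior, $R_T\le O(T^\alpha\log^2T)$ and $V_T\le O(T^\beta\log^2T)$ with probability at least $1-1/T$.*

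**Theorem 5.** *There is $c>0$ such that the following holds in $G_{\mathcal P}$ for every $(a,b)\in\mathcal K$ and all large $T$. For every algorithm, there is a prior under which $R_T>cT^a$ or $V_T>cT^b$ with probability at least $1/4$.*

Theorem 4 gives $\mathcal P\subseteq\mathcal A(G_{\mathcal P})$. Any point of $Q\setminus\mathcal P$ has both coordinates below $1$, and it stays outside $\mathcal P$ when both are slightly increased. By Theorem 5, it is not achievable. Thus $\mathcal A(G_{\mathcal P})=\mathcal P$. Together with Lemma 3 and Theorem 3, this proves Theorem 1.

## A Additional tools needed in the proofs

For two priors $\mu,\mu'$, let $h(\phi):=\sum_z\phi_z(\sqrt{\mu_z}-\sqrt{\mu'_z})^2$. This is the squared Hellinger distance between the two laws of the terminal node, so their total variation distance is at most $\sqrt{h(\phi)}$. If $\mu,\mu'\in C_s$, then $h(\phi)\le4\iota_s(\phi)$. Hence
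$$|F(\phi,\mu)-F(\phi,\mu')|\le2\sqrt{\iota_s(\phi)},\tag{3}$$
and the same bound holds for $U$ and for the probability of any event. Since
$$\sqrt{\iota_s(\phi)}\le\sqrt T\,\bar\iota_s(\phi),\tag{4}$$
errors of order $\sqrt{\iota_s(\phi)}$ are always allowed in (1).

A *run* consists of the algorithm's random seed and the observed terminal nodes. To *cut* a run at round $t$ means to discard the observations from round $t$ on. The cut run still determines $\phi_1,\dots,\phi_t$.

**Lemma 5.** *Consider a rule that decides whether to cut at round $t$ on the basis of $\phi_1,\dots,\phi_t$. Suppose that the sum of $h(\phi_k)$ over the rounds whose observations are kept is always at most $\gamma$. Then the laws of the cut run under $\mu$ and $\mu'$ have total variation distance at most $\sqrt\gamma$.*

*Proof.* Assume $\gamma<1$ and fix the seed. We show by induction on the horizon that the affinity $\sum\sqrt{PP'}$ of the two laws is at least $1-\gamma/2$. If no observation is kept, it equals $1$. Otherwise, conditioning on the first observation bounds it below by
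$$\Big(1-\frac{h(\phi_1)}2\Big)\Big(1-\frac{\gamma-h(\phi_1)}2\Big)\ge1-\frac\gamma2.$$
So the squared Hellinger distance is at most $\gamma$, and the total variation distance is at most $\sqrt\gamma$. Averaging over the seed concludes the proof. ∎

## B Proofs omitted from Section 4

**Proof of Lemma 1.** Let $\Lambda:=3\ln T$. The procedure keeps estimates $\zeta_z$ of $\sqrt{\mu_z}$, starting from $\zeta_z=1/2$ and $n_z=1$. The center $\nu$ is any prior such that
$$|\sqrt{\nu_z}-\zeta_z|\le\frac1{2\sqrt{n_z}}\qquad\forall z,\tag{5}$$
or an arbitrary prior if there is none. If the true prior satisfies (5), then it belongs to $C_s$.

Given a probe $\phi$ with duration $\tau$, choose $z$ with $\tau\phi_z\ge n_z/d$. Run $\phi$ for $m:=\lceil8d\Lambda\tau\rceil$ rounds, and let $\hat p$ be the observed frequency of $z$. Then set $\zeta_z:=\sqrt{\hat p/\phi_z}$ and double $n_z$.

A precision is doubled only when $n_z\le d\tau\le dT$. So precisions stay in $[1,2dT]$, and there are at most $d\log_2(2dT)$ probes. Since $\tau\ge1/d$, we have $m\le9d\Lambda\tau$. This gives the first property.

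The Chernoff bound and the inequality $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ show that $|\sqrt{\hat p}-\sqrt{\phi_z\mu_z}|\le\sqrt{\Lambda/m}$ with probability at least $1-2e^{-\Lambda}$. In that case $|\zeta_z-\sqrt{\mu_z}|\le1/\sqrt{8n_z}$ for the old value of $n_z$, so the true prior still satisfies (5). A union bound over the probes gives the second property. ∎

**Proof of Lemma 2.** At the current box, take a scheme satisfying (1). If it is a probe, run it by Lemma 1 and repeat. Otherwise, use it in all the remaining rounds. Stop at round $T$ in any case. On the event of Lemma 1, the probes contribute at most $O(T^\alpha)\sum_jm_j/\tau_j=O(\Gamma T^\alpha)$ to $R_T$. The final scheme has $\bar\iota_s=1/T$ and contributes at most $O(T^\alpha)$. The same argument bounds $V_T$. ∎

**Proof of Lemma 3.** Fix $(\alpha,\beta)\in\mathcal A_0$ and a box $s$. Let $\mu^+$ maximize $\mathrm{OPT}$ on $C_s$, and let $\phi$ be an optimal persuasive scheme for $\mu^+$. By (3), $r(\phi,\mu)\le2\sqrt{\iota_s(\phi)}$ on $C_s$.

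Let $(\rho,\mu')$ maximize $U(\phi^\rho,\mu')$ over deviation policies and priors in $C_s$, and set $\psi:=\phi^\rho$. A receiver facing $\phi$ can simulate any deviation from $\psi$ by first passing the recommendations through $\rho$. Therefore, for every $\mu\in C_s$,
$$v(\psi,\mu)\le U(\psi,\mu')-U(\psi,\mu)\le2\sqrt{\iota_s(\psi)}.$$
Moreover, $U(\psi,\mu^+)\le U(\phi,\mu^+)$, and so
$$v(\phi,\mu)\le U(\psi,\mu')-U(\phi,\mu)\le2\sqrt{\iota_s(\psi)}+2\sqrt{\iota_s(\phi)}.$$
If $\iota_s(\psi)\ge T^{-\alpha}$, then $r(\psi,\mu)\le1\le T^\alpha\iota_s(\psi)$, and $\psi$ satisfies (1) by (4). Otherwise $\sqrt{\iota_s(\psi)}\le T^{-\alpha/2}\le T^{\beta-1}\le T^\beta\bar\iota_s(\phi)$, and $\phi$ satisfies (1). Lemma 2 concludes the proof. ∎

## C Proofs omitted from Section 5

**Lemma 6.** *If there is a credit line at $\mu$, then there is one, denoted $J_\mu$, that contains all the others.*

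*Proof.* The box $s=(\mu,2dT\mathbf 1)$ has no probe, so every credit line at $\mu$ lies in the bounded interval $I_s$. Let $J_\mu$ be their closed convex hull, and take any box $s'$ with $\mu\in C_{s'}$. If $I_{s'}$ contains all the credit lines, it contains $J_\mu$. Otherwise, one of them pays for a safe probe of $s'$, and so does $J_\mu$. ∎

### Proof of Theorem 2, part 1

Let $(R,V,T)$ be solvent. We give an algorithm for any horizon $H\ge3\Gamma T$, using Lemma 1 with parameter $T$. At stage $k$, let $s_k=(\nu_k,n_k)$ be the current box, and set $L^k:=\min_{j\le k}L_{s_j}$ and $W^k:=\max_{j\le k}W_{s_j}$. Let $\phi_j$ and $\tau_j$ denote the probe run at stage $j$ and its duration.

- **(a)** If $L^k>W^k$, then $I_{s_k}=\emptyset$. Run the safe probe given by solvency.
- **(b)** Otherwise, suppose that
$$\tau_j\big(L^k-F(\phi_j,\nu_j)\big)\le2T(W^k-L^k)+2\sqrt T\qquad\forall j<k.\tag{6}$$
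Then commit, for all the remaining rounds, to a scheme attaining $W^k$.
- **(c)** Otherwise, run a safe probe of $s_k$ minimizing $\tau(L^k-F(\phi,\nu_k))$. If there is no safe probe, play arbitrarily.

We work on the event that all the confidence sets contain the true prior $\mu$. By (3), replacing $\nu_j$ by $\mu$ changes $\tau F(\phi,\cdot)$ by at most $2\sqrt T$ for any probe of $s_j$.

*The algorithm reaches (b).* If it does not do so at stage $1$, then it uses (a) there. By solvency, $J_\mu=[L,W]$ exists. Whenever $[L^j,W^j]\not\supseteq J_\mu$, also $I_{s_j}\not\supseteq J_\mu$, so $s_j$ has a safe probe paid for by $J_\mu$. In particular, (c) finds a probe. Since the number of probes is bounded, it suffices to verify (6) at the first stage $k$ with $[L^k,W^k]\supseteq J_\mu$.

Let $j<k$. If stage $j$ used (a), then $J_\mu$ pays for $\phi_j$. This gives (6), because $L^k\le L$ and $W-L\le W^k-L^k$. If it used (c), let $\phi'$ be a safe probe of $s_j$ paid for by $J_\mu$, with duration $\tau'$. Then
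$$\tau_j\big(L^k-F(\phi_j,\nu_j)\big)\le\tau'\big(L^j-F(\phi',\nu_j)\big)\le\tau'(L^j-L)+T(W-L)+2\sqrt T.$$
Here $L^j\le W^j\le W^k$ and $L\ge L^k$, so (6) follows.

*The regrets.* Suppose that the algorithm commits at stage $k$. By (6) and Lemma 1, the total shortfall of the probes below the payoff $L^k$ is at most $\Gamma\big(2T(W^k-L^k)+4\sqrt T\big)$. The probes last at most $\Gamma T$ rounds. At least $2\Gamma T$ rounds remain, each with payoff at least $W^k\ge L^k$. The total payoff is thus at least $HL^k-4\Gamma\sqrt T$, where $L^k\ge\mathrm{OPT}(\mu)-R/T$. Since all the probes are safe, we obtain
$$R_H\le HR/T+4\Gamma\sqrt T,\qquad V_H\le\Gamma V+HV/T.$$
Given a large $H$ and a small $\epsilon>0$, take $T=\lfloor H^{1-\epsilon}\rfloor$, $R=T^\alpha$, and $V=T^\beta$. The regrets are then at most $H^{\alpha+\epsilon}$ and $H^{\beta+\epsilon}$, except with probability $T^{-2}\le1/H$. ∎

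### Proof of Theorem 2, part 2

Let $R=T^\alpha$, $V=T^\beta$, $N=\lfloor T^{1-\epsilon}\rfloor$, and $\gamma=2N/T$. Take an algorithm with horizon $N$ whose regrets are at most $R_0=N^{\alpha_0+\epsilon}$ and $V_0=N^{\beta_0+\epsilon}$ with probability at least $1-1/N$. For a small fixed $\epsilon$ and large $T$,
$$\frac{R_0}N\le\frac R{4T},\qquad\frac8{\sqrt T}\le\frac R{4T},\qquad\frac{V_0}N\le\frac V{2T}.\tag{7}$$

A run *exits* a box $s$ at the first round $t$ with $\sum_{k\le t}\iota_s(\phi_k)\ge\gamma$. Given a prior $\mu$, let $\bar F:=\frac1N\sum_tF(\phi_t,\mu)$ and $L:=\bar F-R/(2T)$. We call the run *good for $\mu$* if the following hold for every box $s$ with $\mu\in C_s$.

- **(G1)** For all $\mu'\in C_s$, the sum of $v(\phi_t,\mu')$ up to and including the exit round is at most $V_0$. If there is no exit, the sum is over all rounds.
- **(G2)** If the run does not exit $s$, then $L_s\le L$.

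**Step 1: under $\mu$, the run is good with probability $1-o(1)$, uniformly in $\mu$.** Given $s=(\nu,n)$ with $\mu\in C_s$, let $m_z$ be the integer power of two in $(n_z/8,n_z/4]$. Put $s':=(\mu,m)$, allowing precisions below $1$. Then $C_s\subseteq C_{s'}$ and $\iota_{s'}\le8\iota_s$. There are only $O(\log^dT)$ such boxes $s'$.

Fix $s'$. The set $C_{s'}$ is a polytope with a bounded number of facets, and so with a bounded number of vertices. Let $\mu'$ be a vertex, or a fixed maximizer of $\mathrm{OPT}$ on $C_{s'}$. Cut the run when $\sum_{k\le t}\iota_{s'}(\phi_k)$ first reaches $8\gamma$. Consider the event that the sum of $v(\phi_k,\mu')$ over the schemes determined by the cut run exceeds $V_0$, or that there is no cut and $\sum_kr(\phi_k,\mu')>R_0$. It has probability at most $1/N$ under $\mu'$. By Lemma 5, it has probability at most $1/N+O(\sqrt\gamma)$ under $\mu$. Since $\gamma$ is polynomially small, with probability $1-o(1)$ none of these events occurs.

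The cut for $s'$ never precedes the exit from $s$, so convexity of $v$ in the prior gives (G1). If the run does not exit $s$, it is not cut, and its average scheme has $\iota_{s'}\le8\gamma/N=16/T$. By (3) and (7),
$$\max_{C_s}\mathrm{OPT}\le\bar F+\frac{R_0}N+\frac8{\sqrt T}\le\bar F+\frac R{2T},$$
which is (G2).

**Step 2: a good run yields a credit line.** Let
$$D:=\max_{0\le t\le N}\sum_{k\le t}\big(\bar F-F(\phi_k,\mu)\big)\ge0,\qquad J:=\Big[L,\ L+\frac D{2N}\Big].$$
Take a box $s$ with $\mu\in C_s$.

Suppose that the run exits $s$ at round $t$, and let $\psi$ be the average of $\phi_1,\dots,\phi_t$. It is a probe with duration $\tau\le t/\gamma\le T$. By (G1), convexity, and (7), we have $\tau\,v(\psi,\mu')\le V_0/\gamma\le V$ on $C_s$, so $\psi$ is safe. Moreover,
$$\tau\big(L-F(\psi,\mu)\big)\le\frac{\tau D}t\le\frac D\gamma=T\cdot\frac D{2N}.$$
Thus $J$ pays for $\psi$ at $\mu$.

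Suppose instead that the run does not exit $s$. Let $\psi$ be the weighted average of all the $\phi_t$ in which the rounds after the time attaining $D$ count twice. Those rounds have total surplus $D$ over $\bar F$, and the total weight lies in $[N,2N]$. Hence
$$F(\psi,\mu)\ge\bar F+\frac D{2N},\qquad \max_{\mu'\in C_s}v(\psi,\mu')\le\frac{2V_0}N\le\frac VT,\qquad\iota_s(\psi)\le\frac4T.$$
By (3) and (7), $W_s\ge L+D/(2N)$. Together with (G2), this gives $I_s\supseteq J$. So $J$ is a credit line at $\mu$, and $J_\mu$ exists for every $\mu$.

**Step 3: one probe works for all priors.** Fix a box $s$ with $I_s=\emptyset$. For $\mu\in C_s$, let $\Psi_\mu$ be the set of safe probes of $s$ that $J_\mu$ pays for at $\mu$. Multiplying the defining inequalities by the linear function $\iota_s(\phi)=1/\tau$ shows that $\Psi_\mu\subseteq\mathbb R^d$ is compact and convex.

Take any $d+1$ priors $\mu^0,\dots,\mu^d\in C_s$, and cut runs at their exit from $s$. By Step 1, the cut run has a continuation that is good for $\mu^i$ with probability $1-o(1)$ under $\mu^i$. By Lemma 5, the same holds under $\mu^0$. So, for $T$ large independently of $s$ and of the priors, a single cut run has a good continuation for every $i$.

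This run exits $s$, since otherwise Step 2 would give $I_s\ne\emptyset$. By Step 2, its average scheme up to the exit belongs to every $\Psi_{\mu^i}$. Helly's theorem states that a family of compact convex sets in $\mathbb R^d$ has a common point if every $d+1$ of them do. Thus $\bigcap_{\mu\in C_s}\Psi_\mu\ne\emptyset$, which is solvency. ∎

### Proof of Theorem 3

Solvency is expressed by a first-order formula over the ordered field of the reals, with the payoffs as constants. By the Tarski–Seidenberg theorem, it is equivalent to a Boolean combination of sign conditions on finitely many nonzero polynomials in $(R,V,T)$. This combination is computable when the constants are rational (Basu et al., 2006).

Substitute $R=T^\alpha$ and $V=T^\beta$. A monomial $R^iV^jT^k$ becomes $T^{i\alpha+j\beta+k}$. Two distinct monomials have equal exponents only on a rational line, or nowhere. These lines cut the interior of $Q$ into finitely many open convex cells. On each cell, each polynomial has a fixed dominant monomial, which determines its sign for large $T$. Therefore, either every point of the cell is solvent for all large $T$, or every point is insolvent for all large $T$.

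Let $\mathcal B$ be the union of the closures of the cells of the first kind. Part 1 of Theorem 2 and the closedness of $\mathcal A(G)$ give $\mathcal B\subseteq\mathcal A(G)$. By part 2, every point of $\mathcal A(G)$ with both coordinates below $1$ is a limit of points in such cells, so it lies in $\mathcal B$. By Lemma 3, every point of $Q$ with a coordinate equal to $1$ is a limit of points of $\mathcal A(G)$ with both coordinates below $1$. Hence $\mathcal A(G)=\mathcal B$. ∎

## D Proofs omitted from Section 6

**Proof of Lemma 4.** For every $\theta$-selection $S$, we have $\Pi_S/2<\theta<2\Pi_S$, and in particular $\Pi_S>0$. Since $k_w>0$, every auxiliary coin of $\Delta$ lies in some selection, so its bias is positive.

Let $t_i$ be the product of the biases in the group of vertex $P_i$, and set $N:=1/(t_1t_2t_3)$. Write $t_i=N^{-\omega_i}$ for a probability vector $\omega$, and let $(a,b):=\sum_i\omega_iP_i$. Each coin of group $i$ belongs to a fraction $k_\theta(P_i)$ of the $\theta$-selections. The geometric mean of $\Pi_S$ over these selections is therefore $\prod_it_i^{k_\theta(P_i)}=N^{-k_\theta(a,b)}$. Taking geometric means in the inequalities above proves the claim. ∎

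### Persuasive schemes of the game

By convention, the coin of a state with probability zero has bias $1/2$. For a scheme and a prior, let $x^o_j$ be the probability that the state is $j$ and offer $o$ is accepted. Let $e$ be the probability that the state is $y$ and the receiver tosses. Finally, define
$$\lambda:=\min\Big\{p_0,\ \frac1{2M}\min_{j\ne0}p_j\Big\}.$$

A *canonical scheme* for a prior is specified by an offer $o$, a number $e\in[0,\lambda]$, and masses $x_j\in[0,2\lambda]$ on the basic states, with $x_0=\lambda$. The anchor of $o$ gets the mass that makes the total equal to $M\lambda$, which is at least $M\lambda/2$. The other anchors get mass $0$. The scheme works as follows.

- It always recommends entering.
- It recommends $o$ with joint probabilities $x$.
- In state $y$, it recommends tossing with joint probability $e$, and passing in the remaining cases.
- In every other state, it recommends tossing in the remaining cases.
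- After a toss, it recommends the correct guess.

Offers are never recommended in states of probability zero. Since $M\lambda\le p_j/2$ for $j\ne0$, the scheme is well defined. It tosses every coin other than $y$ with probability at least $1/2$, conditionally on the state of that coin.

**Lemma 7.** *The following hold under any prior.*

1. *For every scheme, each constraint of $o$ has excess at most $Mv$ at $x^o$, and*
$$F\le2\sum_ox_0^o+\pi\Big(p_\pi-\sum_ox_\pi^o\Big)-e.\tag{8}$$
2. *For a canonical scheme, (8) is an equality, and $Mv$ is the largest positive part of an excess of its offer.*
3. *$\mathrm{OPT}=\pi p_\pi+(2-\pi)\lambda$ if $\eta>0$, and $\mathrm{OPT}=\pi p_\pi+2\lambda$ if $\eta=0$.*

*Proof.* (1) When told to accept $o$, the receiver can instead toss and object to a constraint of $o$. The gain is the excess divided by $M$. Inequality (8) follows directly from the sender's payoffs.

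(2) Equality in (8) is immediate. Obedience has total loss $M\lambda$, all of it incurred by accepting $o$. Quitting by naming $i$ has loss $p_i/2\ge M\lambda$. After a recommendation to toss or pass, obedience has zero loss and is optimal. It remains to consider deviations after $o$ is recommended.

- Passing, or guessing a state other than $0$, loses $M\lambda$ in state $0$ alone.
- Guessing $0$, accepting another offer, or objecting to a constraint of another offer has loss at least $2$ at the anchor of $o$. The total is at least $M\lambda$.

So only objections to $o$ can be profitable, and their gains were computed in (1).

(3) Take a persuasive scheme. Its loss is at least $\sum_{o,j}x_j^o\ge M\sum_ox_0^o$. It is also at most $p_i/2$ for every $i\ne0$, since the receiver can always quit. Hence $\sum_ox_0^o\le\lambda$. If $\eta>0$, the constraints of every offer imply $x_\pi^o\ge x_0^o$. Now (8) gives both upper bounds.

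If $\eta>0$, the bound is attained by a canonical scheme with $e=0$ for one of the two risky offers. If $\eta=0$, it is attained by the fallback with $x_g=\lambda$, $x_\pi=0$, $x_\eta=(1+g)\lambda$, and $e=0$. ∎

The next lemma shows that, for canonical schemes, only the uncertainty about $y$ matters.

**Lemma 8.** *Let $\phi$ be canonical for $\nu'\in C_s$, and let $\mu\in C_s$. Let $\tilde\mu$ be obtained from $\nu'$ by giving coin $y$ its bias under $\mu$. Then*
$$v(\phi,\mu)\le v(\phi,\tilde\mu)+O\big(\sqrt{\iota_s(\phi)}\big).$$
*If $\eta(\nu')=0$ or $\eta(\mu)>0$, then also $r(\phi,\mu)\le r(\phi,\nu')+O\big(\sqrt{\iota_s(\phi)}\big)$.*

*Proof.* Apply (3) to the events "the state is $j$" and "the coin of $j$ is tossed and $\chi=1$". This shows that each $p_j$, and each $p_j\theta_j$ with $j\ne y$, differs by $O(\sqrt{\iota_s(\phi)})$ between $\mu$ and $\nu'$. Thus $\|\mu-\tilde\mu\|_\infty=O(\sqrt{\iota_s(\phi)})$, and the first claim follows because $v$ is Lipschitz.

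Both expressions in Lemma 7(3) are Lipschitz in the prior. Indeed, $\pi p_\pi$ and $\lambda$ are Lipschitz, and $\lambda'\le p'_\pi$ gives
$$|\pi\lambda-\pi'\lambda'|\le|\lambda-\lambda'|+|\pi p_\pi-\pi'p'_\pi|+|p_\pi-p'_\pi|.$$
Neither these expressions nor $F(\phi,\cdot)$ depend on the bias $y$. Since the expression for $\eta=0$ is the larger one, the second claim follows. ∎

### Proof of Theorem 4

We verify (1) for a box $s=(\nu,n)$. By (4), the errors in Lemma 8 can be ignored. Masses and values of $e$ that are not specified below are zero.

*Case 1: some $\nu'\in C_s$ has $\eta=0$.* Use the optimal fallback scheme for $\nu'$ from the proof of Lemma 7. Its constraints do not involve the bias $y$, so Lemma 8 gives (1).

In the remaining cases, $\eta>0$ throughout $C_s$. We use schemes that are canonical for $\nu$, and parameters refer to $\nu$ unless stated otherwise.

*Case 2: $\lambda=0$, or $y(\mu)\le\frac12+w$ for all $\mu\in C_s$, or $y(\mu)\ge\frac12-w$ for all $\mu\in C_s$.* Use the corresponding risky offer (either one if $\lambda=0$), with mass $\lambda$ on each of the five main states. Then $r(\phi,\nu)=0$ and $v(\phi,\tilde\mu)=0$ for all $\mu\in C_s$.

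*Case 3: every triangle has a test that holds.* Use the corresponding escape offer, with the masses determined by its equalities. These masses are at most $\lambda$, and they do not conflict because different triangles have disjoint auxiliary coins. Again, $r(\phi,\nu)=0$ and $v(\phi,\tilde\mu)=0$.

*Case 4: none of the above.* Lemma 4 gives $N\ge1$ and $(a,b)\in\mathcal K$ for which (2) holds up to constant factors. We have $a\le\alpha$ or $b\le\beta$. Otherwise, upward closure would put a neighborhood of $(a,b)$ in $Q$ inside $\mathcal P$, contradicting $(a,b)\in\mathcal K$.

Use the fallback with $x_g=\lambda$ and $e=\lambda\pi g$. We first bound its information rate. Since Case 2 fails, some prior in $C_s$ has a bias $y'$ with $|y'-y|\ge w$. Write $y=\cos^2\sigma$ and $y'=\cos^2\sigma'$ with $\sigma,\sigma'$ in the first quadrant. The distance from $\sqrt{p_y}(\cos\sigma,\sin\sigma)$ to any multiple of $(\cos\sigma',\sin\sigma')$ is at least
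$$\sqrt{p_y}\,|\sin(\sigma-\sigma')|\ge\sqrt{p_y}\,|y-y'|\ge\sqrt{p_y}\,w.$$
Let $z_1,z_0$ be the terminal nodes where coin $y$ is tossed and the guess is correct. By the definition of $C_s$, we get $1/n_{z_1}+1/n_{z_0}\ge p_yw^2$. Since $\phi_{z_1}=\phi_{z_0}=e/p_y$,
$$\iota_s(\phi)\ge ew^2=\lambda\pi gw^2=\Omega(\lambda/N).$$
Consequently, for $0\le c\le c'\le1$,
$$\lambda N^{c-1}\le(\lambda/N)^{1-c'}=O\big(\bar\iota_s(\phi)^{1-c'}\big)=O(T^{c'})\,\bar\iota_s(\phi).\tag{9}$$

By Lemma 7, $r(\phi,\nu)=\pi(x_\pi-\lambda)+e$. We choose the remaining masses as follows.

- If $a\le\alpha$, set $x_\pi=(1+g)\lambda$ and $x_\eta=0$. Then $v(\phi,\tilde\mu)=0$ and $r(\phi,\nu)=2\lambda\pi g=O(\lambda N^{a-1})$.
- If $b\le\beta$, set $x_\pi=(1-g)\lambda$ and $x_\eta=2g\lambda$. Then $r(\phi,\nu)=0$ and $v(\phi,\tilde\mu)\le2\lambda\eta g=O(\lambda N^{b-1})$.

In both cases, (9) and Lemma 8 give (1). Lemma 2 concludes the proof. ∎

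### Proof of Theorem 5

**Two priors.** Write $(a,b)=\sum_i\omega_iP_i$ as a convex combination of the vertices of a triangle $\Delta$. We define two priors $\mu^+$ and $\mu^-$ that differ only in $y$.

- The states have probabilities $p_j=2Mp_0$ for all $j\ne0$. Thus $\lambda=p_0$ is a positive constant.
- Each coin in group $i$ of $\Delta$ has bias $T^{-\omega_i/K}$. The other auxiliary coins have bias $1$.
- Each $\theta\in\{\pi,\eta,g,w\}$ equals $T^{-k_\theta(a,b)}$.
- Under $\mu^\pm$, we set $y=\frac12\pm2w$.

Then (2) holds with $N=T$, we have $\pi/\eta=T^{a-b}$, and $\Pi_S=\theta$ for every $\theta$-selection $S$ of $\Delta$. Moreover,
$$\min\{\pi,\eta,g,w\}\ge\eta g=T^{b-1}.\tag{10}$$
For $\eta$ and $g$, this is clear. For $w$, it is the inequality $a+2b\le2$. For $\pi$, it follows from $2b\le2-a\le1+a$.

**One round.** Fix any scheme. The quantities $x^o$, $e$, and $r$ are the same under both priors. Let $v^\pm:=v(\phi,\mu^\pm)$. By Lemma 7,
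$$r\ge(2-\pi)\Big(p_0-\sum_ox_0^o\Big)+\pi\sum_o(x_\pi^o-x_0^o)+e.\tag{11}$$
For either sign, Lemma 7(1) gives
$$x_\pi^o-x_0^o\ge\begin{cases}gx_0^o-O(v^\pm/\eta)&\text{for the fallback,}\\-O(v^\pm)&\text{for the other offers.}\end{cases}\tag{12}$$
Since $\sum_ox_0^o\le p_0$, there is a constant $C$ such that, for either sign,
$$e\le r+CT^{a-b}v^\pm.\tag{13}$$

Now let $\bar v:=v^++v^-$. We show that no offer other than the fallback can be used much.

For a risky offer, take the prior under which its last constraint reads $2wx_y\le wx_w$. Since $x_y^o$ and $x_w^o$ are within $O(\bar v)$ of $x_0^o$, we get $wx_0^o=O(\bar v)$.

For an escape offer, consider its test of $\Delta$, which involves some $\theta$ and $S$. All biases are at most $1$, so induction along the equalities gives $\xi_m=\Pi_Sx_0^o+O(\bar v)=\theta x_0^o+O(\bar v)$. Also, $\theta x_\theta^o=\theta x_0^o+O(\bar v)$. Either form of the final inequality then gives $\theta x_0^o=O(\bar v)$.

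By (10), all these offers have $x_0^o=O(\bar v/(\eta g))$. In (11), we use $2-\pi\ge\pi g$, together with (12) and $e\ge0$, to obtain
$$r\ge\pi g\Big(p_0-\sum_{o\ne\text{fallback}}x_0^o\Big)-O\Big(\frac{\pi\bar v}\eta\Big)\ge p_0\,\pi g-O\Big(\frac{\pi\bar v}\eta\Big).$$
After increasing $C$, this reads
$$p_0T^{a-1}\le r+CT^{a-b}(v^++v^-).\tag{14}$$

**All rounds.** Let $E^\pm$ be the set of runs whose regrets, evaluated at $\mu^\pm$, satisfy $R_T\le cT^a$ and $V_T\le cT^b$. Summing (14) over the rounds shows that $E^+$ and $E^-$ are disjoint when $c(1+2C)<p_0$.

Suppose that $E^\pm$ has probability at least $3/4$ under $\mu^\pm$, for both signs. By (13), every run in $E^+\cup E^-$ satisfies $\sum_te_t\le c(1+C)T^a$. For the two priors,
$$h(\phi)=2e\Big(\sqrt{\tfrac12+2w}-\sqrt{\tfrac12-2w}\Big)^2\le32\,ew^2=32\,eT^{-a}.$$
So these runs have $\sum_th(\phi_t)\le\gamma:=32c(1+C)$.

Cut each run at the first round where this sum exceeds $\gamma$. Runs in $E^-$ are never cut, so $E^-$ is determined by the cut run. By Lemma 5, it has probability at least $3/4-\sqrt\gamma$ under $\mu^+$. For small $c$, this exceeds $1/4$, which contradicts the disjointness of $E^+$ and $E^-$. ∎
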